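# Decompounding without the zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the nonzero values of a compound Poisson sample reveal about the intensity when the zeros are not counted and the jump density is unrestricted. The intensities compatible with the law of these values can form any closed subset of $(0,\infty)$. For gamma jumps there is only one such intensity if and only if the shape $\alpha$ exceeds one. We then consider positive jumps with a gamma type tail of shape $\alpha>1$ that satisfy a mild monotonicity condition. Given a positive lower bound on the intensity, the optimal diameter of a confidence set for it is $\exp\{-(\kappa_*+o(1))(\log n)^{\alpha/(\alpha+1)}\}$, with $\kappa_*$ explicit. This is attained without knowledge of the tail. Under a weak smoothness assumption, a kernel estimator of the jump density has the same rate, which cannot be improved locally uniformly.

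*Keywords:* confidence set; decompounding; identifiability; infinite divisibility; zero truncation

## 1. Introduction

Consider a total $X=Y_1+\dots+Y_N$, where the jumps $Y_j$ are independent with density $f$, and $N$ is an independent Poisson variable with mean $\lambda>0$. Conditionally on $X\ne0$, the total has density

$$g=g_{\lambda,f}=\frac1{e^\lambda-1}\sum_{k\ge1}\frac{\lambda^k}{k!}f^{*k}.$$

From a sample $Z_1,\dots,Z_n$ from $g$, van Es, Gugushvili and Spreij [7] estimate $f$ by a truncated version of

$$f_{nh}(x;\lambda)=\frac1{2\pi\lambda}\int_{-1/h}^{1/h}e^{-itx}\operatorname{Log}\big((e^\lambda-1)\phi_{\rm emp}(t)\phi_w(ht)+1\big)\,dt.\tag{1.1}$$

Here $\phi_{\rm emp}$ is the empirical characteristic function, $\phi_w$ is the Fourier transform of a kernel $w$, and Log is the distinguished logarithm. They take $\lambda$ as known and discard the zeros.

Could the same data have supplied $\lambda$? The question arises whenever zeros leave no record. A register of annual losses, for instance, may list only the units that suffered a loss, while the number of units at risk is unknown. If $\lambda$ is given, then $g$ determines $f$. The object to study is therefore

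$$\Lambda(g)=\{\lambda'>0:\ g=g_{\lambda',f'}\text{ for some density }f'\text{ on }\mathbb R\}.$$

The competitor $f'$ is subject to no tail or smoothness restriction. We determine which sets $\Lambda(g)$ occur and give a tail criterion for $\Lambda(g)=\{\lambda\}$. For gamma type tails we find the optimal rate at which $\lambda$ can be learned, including the constant in the exponent.

As far as we know, earlier work on nonparametric decompounding at a fixed intensity either takes $\lambda$ as given or has access to the zeros. This includes the original paper of Buchmann and Grübel [2] and the density estimators in [4, 5, 8]. With the zeros recorded, Coca [3] estimates $\lambda$ and the jump distribution function efficiently at rate $n^{-1/2}$. Zero truncation has been studied for mixed Poisson counts, where Mao and Lindsay [10] show that the missing mass admits only one-sided confidence limits. Our confidence set inverts a band for the distribution function, as in [10] and Donoho [6], but under our tail criterion it shrinks from both sides.

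The closest analytic work concerns the determination of a law by its restriction to a half-line; see Ibragimov [9] and Ostrovskii [11]. The latter derives uniqueness from a generalized Schottky theorem, and the short proof of Theorem 2.1 follows that idea. Infinite divisibility of mixtures is a classical subject, surveyed by Steutel and van Harn [14]. For example, the Goldie–Steutel theorem gives $\Lambda(g)=(0,\infty)$ when $g$ itself is exponential. Proposition 2.1 uses standard factorization methods from that subject. Our main results are Theorems 2.2 and 2.3.

Section 2 states the results, Section 3 discusses two examples, and Section 4 contains the proofs.

## 2. Identification and asymptotic properties

Put $M(t)=\mathrm E\,e^{tY_1}$ and $R=\sup\{t:M(t)<\infty\}$.

**Condition I.** We have $\mathrm P(Y_1>0)>0$. Moreover, either $R=\infty$, or $0<R<\infty$ and $\limsup_{t\uparrow R}(R-t)M(t)=\infty$.

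**Theorem 2.1.** *If $f$ satisfies Condition I, then $\Lambda(g_{\lambda,f})=\{\lambda\}$.*

By reflection, it also suffices that $-Y_1$ satisfies the condition. For finite $R$, the condition asks that $M$ grow faster than at a simple pole. A simple pole is not enough.

**Proposition 2.1.** *If $f$ is an exponential density, then*

$$\Lambda(g_{\lambda,f})=\Big[\log\frac{1+e^\lambda}2,\ \infty\Big).$$

*If $f$ is any completely monotone density on $(0,\infty)$, then $\Lambda(g_{\lambda,f})$ contains this half-line.*

These results might suggest that $\Lambda(g)$ is always an interval. In fact it can consist of two points, of the primes, or of a Cantor set.

**Theorem 2.2.** *A set $K\subset(0,\infty)$ equals $\Lambda(g)$ for some density $g$ if and only if it is closed in $(0,\infty)$. One can take*

$$g(x)=e^{-\theta x}\big(1+x+\psi(x)\big)1_{[0,\infty)}(x),$$

*with $\theta>0$, $\psi\in C^\infty$ and $|\psi|\le1/10$.*

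For inference we assume that $\lambda\ge\lambda_0$ for a known $\lambda_0>0$. Some lower bound is needed. Taking $g$ itself as jump density gives $\|g_{\lambda',g}-g\|_1\le\lambda'$, so intensities $\lambda'=o(1/n)$ can never be excluded.

For distribution functions $G,G'$, let

$$\rho(G,G')=\sup_x\max\Big\{\big|\sqrt{G(x)}-\sqrt{G'(x)}\big|,\ \big|\sqrt{1-G(x)}-\sqrt{1-G'(x)}\big|\Big\}.$$

Write $G_{\lambda,f}$ for the distribution function of $g_{\lambda,f}$ and $G_{\rm emp}$ for the empirical one. With $q_n=\sqrt{2\log n/n}$, define

$$C_n=\{\lambda'\ge\lambda_0:\ \rho(G_{\rm emp},G_{\lambda',f'})<q_n\text{ for some density }f'\},\qquad \hat\lambda_n=\inf C_n.$$

Set $\hat\lambda_n=\lambda_0$ if $C_n$ is empty. By continuity, the infimum and supremum of $C_n$ can be computed over a countable dense set of pairs $(\lambda',f')$, so they are measurable.

**Proposition 2.2.** *For every $\lambda\ge\lambda_0$ and every density $f$, we have $\mathrm P(\lambda\in C_n)\ge1-4/n$. Under Condition I there is a deterministic sequence $d_n\to0$ such that*

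$$\mathrm P\big(\lambda\in C_n\subset[\lambda-d_n,\lambda+d_n]\big)\ge1-4/n.$$

To obtain a rate, we specify the tail of the true density.

**Condition F.** The density $f$ vanishes on $(-\infty,0]$, and there are constants $\alpha>1$ and $R,b,C\in(0,\infty)$ such that

1. $f(x)\sim b\,R^\alpha x^{\alpha-1}e^{-Rx}/\Gamma(\alpha)$ as $x\to\infty$;
2. $e^{Ry}f(y)\le Ce^{Rx}f(x)$ whenever $0<y\le x$.

Part 1 implies Condition I. Given part 1, part 2 holds if $f$ is continuous and positive on $(0,\infty)$ and is comparable to a nonnegative power of $x$ near zero. Put

$$r_n(\kappa)=\exp\big\{-\kappa(\log n)^{\alpha/(\alpha+1)}\big\},\qquad 
\kappa_*=(\alpha+1)\cos\Big(\frac\pi{\alpha+1}\Big)\Big(\frac{\lambda b}{\alpha^\alpha}\Big)^{1/(\alpha+1)}.$$

To describe the effect on the density, we also need the function

$$S=(1-e^{-\lambda})f+\sum_{k\ge1}\frac{(-\lambda)^k}{k!}f^{*k}.$$

It is nonzero on a set of positive measure, because its Fourier transform is a nonzero entire function of the continuous, nonconstant function $\phi_f$.

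**Theorem 2.3.** *Let $\lambda\ge\lambda_0$ and let $f$ satisfy Condition F.*

*(i) If $0<\kappa<\kappa_*$, then Proposition 2.2 holds with $d_n\le r_n(\kappa)$ for all large $n$.*

*(ii) If $\kappa>\kappa_*$, there are intensities $\lambda_n\to\lambda$ and densities $f_n$, satisfying Condition F with the same $\alpha$ and $R$, such that $f_n=(1+o(1))f$ uniformly and*

$$n\|g_{\lambda_n,f_n}-g_{\lambda,f}\|_1\to0,\qquad \frac{\lambda_n-\lambda}{r_n(\kappa)}\to\infty.$$

*Moreover, $|f_n(x)-f(x)|/r_n(\kappa)\to\infty$ at every $x$ with $S(x)\ne0$.*

In (ii), the laws of the two samples merge in total variation. Hence, under $(\lambda,f)$, a confidence set with coverage $1-\gamma$ at both pairs contains both $\lambda$ and $\lambda_n$ with probability at least $1-2\gamma-o(1)$. For $\gamma<1/2$, the optimal diameter is therefore $r_n(\kappa_*+o(1))$. The set $C_n$ attains it, and knowing $\alpha$ and $R$ would not improve the constant.

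Likewise, any estimator of $\lambda$, or of $f(x)$ where $S(x)\neq0$, errs by more than $r_n(\kappa)$ with probability at least $1/2-o(1)$ under one of the two pairs. The estimator (1.1) matches this bound.

**Condition W.** The kernel $w$ is symmetric and integrates to one, and $\phi_w$ is continuously differentiable with support in $[-1,1]$.

**Condition H.** The bandwidth is $h=n^{-a}$ with $0<a<1/2$.

**Corollary 2.1.** *Assume Conditions I, W and H. Let $\lambda\ge\lambda_0$, $\mathrm E|Y_1|<\infty$ and $\int|t|^s|\phi_f(t)|\,dt<\infty$ for some $s>0$, and take the continuous version of $f$. Then*

$$\sup_x|f_{nh}(x;\hat\lambda_n)-f(x)|\to0$$

*in probability. Under Condition F, this error is $O_{\mathrm P}(r_n(\kappa))$ for every $\kappa<\kappa_*$.*

As in [7], the estimator is set to zero if the logarithm is undefined.

## 3. Two examples

**Example 1.** The simulations in [7] use normal jumps and a mixture of two normals, with $\lambda=0.3$. Both densities have $R=\infty$. The nonzero observations thus determine $\lambda$ and $f$ among all intensities and densities. Given any $\lambda_0\in(0,0.3]$, Corollary 2.1 provides a uniformly consistent estimator of $f$.

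**Example 2.** Let $f$ be a gamma density with shape $\alpha$. It is completely monotone for $\alpha\le1$ and satisfies Condition F for $\alpha>1$. So $\lambda$ is identified if and only if $\alpha>1$. Accordingly, $\kappa_*\to0$ as $\alpha\downarrow1$. For $\alpha=2$ the optimal rate is

$$\exp\Big\{-\Big(\tfrac32(\lambda/4)^{1/3}+o(1)\Big)(\log n)^{2/3}\Big\}.$$

Since $S$ is real analytic on $(0,\infty)$, the lower bound for $f(x)$ holds at all but isolated points $x>0$.

For $f(x)=e^{-x}$, the proof of Proposition 2.1 gives an explicit competitor. The intensity $\lambda'=\log((1+e^\lambda)/2)$ and the density

$$f'(x)=\frac{e^{-x}}{\lambda'}\bigg[\frac\lambda2+\frac2x\sum_{k\ge0}\Big(1-\cos\frac{\lambda x}{(2k+1)\pi}\Big)\bigg],\qquad x>0,$$

produce exactly the same law of the nonzero totals as $(\lambda,f)$.

## 4. Proofs

Throughout, $c=e^\lambda-1$. We identify a function with the measure of which it is the density. The total variation norm is $\|\cdot\|$, and $\mathcal L$ is the Laplace transform. Put

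$$\operatorname{Exp}\nu=\delta_0+\sum_{k\ge1}\frac{\nu^{*k}}{k!},\qquad \operatorname{Ln}(\delta_0+H)=\sum_{k\ge1}\frac{(-1)^{k+1}}kH^{*k}.$$

Thus $\operatorname{Exp}(\lambda f)=\delta_0+cg$.

If $H$ is a locally bounded function on $[0,\infty)$, then $|H^{*k}(x)|\le C^kx^{k-1}/(k-1)!$ on each bounded interval. So the second series converges locally uniformly, as does the geometric series for the convolution inverse $(\delta_0+H)^{-1}$, and the usual power series identities hold.

These operations commute with multiplication by $e^{\theta x}$. They are also *causal*: the result on $[0,L]$ depends only on the argument on $[0,L]$. Since multiplication by $x$ is a derivation for convolution, we have the classical identity (see [14])

$$x\operatorname{Exp}\nu=(\operatorname{Exp}\nu)*(x\nu).\tag{4.1}$$

**Lemma 4.1.** *For a density $g$ and $0\le p<1$, let $Q_p=p\delta_0+(1-p)g$. Then $\lambda'>0$ belongs to $\Lambda(g)$ if and only if $Q_{e^{-\lambda'}}$ is infinitely divisible. In particular, $\Lambda(g)$ is closed in $(0,\infty)$.*

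**Proof.** Necessity is clear. An infinitely divisible law with an atom is a translate of $e^{-\|\nu\|}\operatorname{Exp}\nu$ for a finite Lévy measure $\nu$ [12, Theorem 27.4]. If the law is $Q_{e^{-\lambda'}}$, its only atom is at zero, so there is no translation. Off zero, $\nu$ is dominated by a multiple of $g$, so it is absolutely continuous. The atom then has mass $e^{-\|\nu\|}$, whence $\|\nu\|=\lambda'$. Closedness follows because weak limits preserve infinite divisibility. ∎

We use two further facts. First, the moment generating function of an infinitely divisible law has no zeros in a vertical strip where it converges absolutely [12, Theorem 25.17]. Second, Schottky's theorem in the form of Ahlfors [1] states that a holomorphic function $V$ on the unit disc that omits $0$ and $1$ satisfies

$$\log|V(\xi)|\le\big(7+\log^+|V(0)|\big)\frac{1+|\xi|}{1-|\xi|}.\tag{4.2}$$

**Proof of Theorem 2.1.** We prove the slightly stronger statement that

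$$Q_p\text{ is not infinitely divisible for any }p\in[0,1)\setminus\{e^{-\lambda}\}.\tag{4.3}$$

Otherwise $p+(1-p)(e^{\lambda M(z)}-1)/c$ has no zeros in $0<\operatorname{Re}z<R$. There $e^{\lambda M}$ omits the value $v=1-pc/(1-p)$, which is nonzero since $p\ne e^{-\lambda}$. So $e^{\lambda M}/v$ omits $0$ and $1$.

If $R<\infty$, apply (4.2) with $z=R(1+\xi)/2$. It gives $M(t)=O(1/(R-t))$ as $t\uparrow R$, contrary to Condition I. If $R=\infty$, take $z=(1+\xi)/(1-\xi)$. Then $M(t)=O(t)$ as $t\to\infty$, which is impossible when $\mathrm P(Y_1>0)>0$. ∎

**Proof of Proposition 2.1.** By scaling, let $f(x)=e^{-x}$. Put $r=(e^{\lambda'}-1)/c$ and $\zeta=\lambda/(1+s)$. For $\operatorname{Re}s>-1$, the Laplace transform of $Q_{e^{-\lambda'}}$ is

$$e^{-\lambda'}(1-r+re^\zeta).$$

We must show that the law is infinitely divisible exactly when $r\ge1/2$. The variable $\zeta$ ranges over the right half-plane. If $r<1/2$, the transform vanishes at $\zeta=\log((1-r)/r)+i\pi$, which excludes infinite divisibility.

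The case $r=1$ is trivial. For the remaining $r\ge1/2$, put $a=\log(r/|1-r|)\ge0$. The function $e^{-\zeta/2}(1-r+re^\zeta)$ equals one at zero. It is a multiple of $\cosh((\zeta+a)/2)$ if $r<1$, and of $\sinh((\zeta+a)/2)$ if $r>1$. The product formulas for these functions give

$$1-r+re^\zeta=e^{\zeta/2}\prod_k(1-\zeta/\zeta_k),\qquad\operatorname{Re}\zeta_k=-a,\quad\zeta_k\ne0,$$

where conjugate zeros are paired. For $s\ge0$, Frullani's integral yields

$$1-\zeta/\zeta_k=\exp\int_0^\infty e^{-sx}\,\frac{e^{-x}(1-e^{\lambda x/\zeta_k})}{x}\,dx.$$

Since $\operatorname{Re}(1/\zeta_k)\le0$, we have $\operatorname{Re}(1-e^{\lambda x/\zeta_k})\ge0$. After normalization at $s=0$, each real factor and each conjugate pair is therefore a compound Poisson transform. So is $e^{\zeta/2}$. The limit of the partial products is infinitely divisible.

If $f$ is completely monotone, then $\mathcal Lf$ is a Stieltjes function, and its reciprocal is a Bernstein function [13, Theorem 7.3]. Thus $\mathcal Lf=1/(1+\Psi)$, where $\Psi$ is the Laplace exponent of a subordinator. The transform of $Q_{e^{-\lambda'}}$ arises from the exponential case by the substitution $s\mapsto\Psi(s)$. This is subordination, which preserves infinite divisibility. ∎

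**Proof of Theorem 2.2.** Necessity is part of Lemma 4.1. For sufficiency, we add distant oscillations to $1+x$. Each one removes a prescribed interval of intensities by resonance.

*Step 1: reformulation.* Let $\psi$ be smooth with $|\psi|\le1/10$, and choose $\theta>0$ so that $g=e^{-\theta x}(1+x+\psi)$ is a density on $[0,\infty)$. For $u>0$ define the continuous function

$$k_u[\psi]=x\operatorname{Ln}\big(\delta_0+(1+x+\psi)/u\big).$$

With $u=1/(e^{\lambda'}-1)$, we have

$$\lambda'\in\Lambda(g)\iff k_u[\psi]\ge0.\tag{4.4}$$

Indeed, a nonnegative solution of $\operatorname{Exp}(\lambda'f')=\delta_0+g/u$ satisfies $\lambda'f'\le g/u$, so it must be $\lambda'f'=e^{-\theta x}k_u[\psi]/x$. Conversely, if this function is nonnegative, it is at most $g/u$, and comparing total masses shows that its integral is $\lambda'$.

Let $s_1,s_2$ be the roots of $us^2+s+1$. For $u\le1/4$ they are real and at most $-1$. For $u>1/4$ they have real part $-1/(2u)$ and modulus $u^{-1/2}$. Frullani's integral gives

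$$k_u[0]=2-e^{s_1x}-e^{s_2x}\ge0.$$

Let $r_u$ be the convolution inverse of $u\delta_0+(1+x)$, so that $\mathcal Lr_u=s^2/(us^2+s+1)$. Put $v_u[\psi]=r_u*\psi$ and $W_u[\psi]=(\delta_0+v_u[\psi])^{-1}$. Factoring out $\delta_0+(1+x)/u$ and using (4.1), we get

$$k_u[\psi]=k_u[0]+W_u[\psi]*(xv_u[\psi]).\tag{4.5}$$

Call $\psi\in C_c^\infty(0,\infty)$ *admissible* if $\|\psi\|_\infty+\|\psi\|_1+\|\psi''\|_1<1/10$. For such $\psi$,

$$v_u[\psi]=b_u*\psi'',\qquad b_u=(s_1e^{s_1x})*(s_2e^{s_2x}),\qquad\|b_u\|\le\max(1,4u).$$

For each $U$, every moment of $|b_u|$ is bounded over $0<u\le U$. For $u\ge1$ we have $|1+s_i|=1$ and $|s_1-s_2|\ge u^{-1/2}$, so partial fractions give

$$r_u=\delta_0/u+\tilde r_u,\qquad|\tilde r_u(x)|\le2u^{-3/2}e^{-x/(2u)},\qquad\|r_u\|\le5.\tag{4.6}$$

Hence $\|v_u[\psi]\|\le1/2$ and $\|W_u[\psi]\|\le2$ for all $u>0$ and all admissible $\psi$.

*Step 2: removing one interval.* Let $\psi$ be admissible, and let $0<d<d'$ and $u_0>d$. We claim that for every large $L$ there is a function $q$ supported in $[L,2L]$ such that $\tilde\psi=\psi+q$ is admissible and

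- (a) $k_u[\tilde\psi]>0$ on $[L,\infty)$ whenever $|u-u_0|\ge d'$;
- (b) $k_u[\tilde\psi]$ takes a negative value on $[L,2L]$ whenever $|u-u_0|\le d$.

Consider $\Phi(\omega)=-\omega^{-2}-i\omega^{-1}+\mathcal L\psi(i\omega)$. Its real part tends to $-\infty$ as $\omega\downarrow0$ and to $0$ as $\omega\to\infty$. Fix $\omega>0$ with $\Phi(\omega)=-u_0+iy$ for some real $y$, and fix $a$ with

$$2\sqrt{d^2+y^2}<a<2\sqrt{d'^2+y^2}.\tag{4.7}$$

Let $\chi$ be smooth and supported in $[0,1]$, with $0\le\chi\le1$ and $\chi=1$ on $[1/3,2/3]$. Set

$$\chi_L(x)=\chi\big((x-L)/\sqrt L\big),\qquad q(x)=\frac ax\,\chi_L(x)\cos\omega x.$$

Both $q$ and $q''$ are $O(1/L)$ in the supremum norm and $O(L^{-1/2})$ in $L^1$. So $\tilde\psi$ is admissible for large $L$. Also $|x\tilde\psi|\le C_0$, with $C_0$ independent of $L$.

We first treat large $u$. Let $u\ge1$ and $\ell=\min(1,x/u)$. From (4.6),

$$|xv_u[\tilde\psi]|=|r_u*(x\tilde\psi)+(x\tilde r_u)*\tilde\psi|\le C_0/u+(4C_0+1)u^{-1/2}\ell.$$

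The right side is nondecreasing in $x$. Moreover, $k_u[0]\ge2(1-e^{-x/(2u)})\ge\ell/2$. Therefore (4.5) gives

$$k_u[\tilde\psi](x)\ge\ell\Big(\frac12-\frac{2C_0}{\min(u,x)}-\frac{8C_0+2}{\sqrt u}\Big).$$

Choose $U>\max(1,u_0+d)$, independent of $L$, so that this is positive for $u,x\ge U$. This proves (a) for $u\ge U$, provided $L\ge U$.

Now let $0<u\le U$. All errors below are uniform in such $u$ and in $x\ge L$, as $L\to\infty$. Write $W=W_u[\psi]$. We have $k_u[0]=2+o(1)$ and $\|W_u[\tilde\psi]-W\|\le4\|v_u[q]\|=o(1)$. Since $x\tilde\psi''$ and $\tilde\psi''$ are bounded uniformly in $L$, (4.5) becomes

$$k_u[\tilde\psi]=2+W*b_u*(x\tilde\psi'')+W*(xb_u)*\tilde\psi''+o(1).$$

The identity $xW=-W*W*(xv_u[\psi])$ shows that $\|xW\|$ is bounded. Thus $W*b_u$ and $W*(xb_u)$ have bounded norms and bounded first absolute moments. By Markov's inequality, the compactly supported function $\psi$ contributes $o(1)$ at $x\ge L$.

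Next, $q''=o(1)$ and $xq''=-a\omega^2\chi_L\cos\omega x+o(1)$ uniformly on $[0,\infty)$, and $\chi_L$ has Lipschitz constant $O(L^{-1/2})$. The first moment bound lets us take $\chi_L$ outside the convolution. Since $-\omega^2\mathcal L(W*b_u)(i\omega)=1/(u+\Phi(\omega))$, we obtain

$$k_u[\tilde\psi](x)=2+a\,\chi_L(x)\operatorname{Re}\frac{e^{i\omega x}}{u-u_0+iy}+o(1).$$

The upper bound in (4.7) now gives (a). The lower bound gives (b), because $\chi_L=1$ on an interval longer than $2\pi/\omega$.

*Step 3: iteration.* Let $K'=\{1/(e^{\lambda'}-1):\lambda'\in K\}$. If $K'=(0,\infty)$, take $\psi=0$. Otherwise write $(0,\infty)\setminus K'$ as a union of nondegenerate compact intervals $J_1,J_2,\dots$. Each has positive distance from $K'$.

Start with $\psi_0=0$. Apply Step 2 to $\psi_{j-1}$ and $J_j=[u_0-d,u_0+d]$, with $d'$ so close to $d$ that (a) covers $K'$, and with $L_j>2L_{j-1}$. Call the result $\psi_j$. By causality and (a), $k_u[\psi_j]\ge0$ for all $u\in K'$ and all $j$.

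The added functions have disjoint supports tending to infinity. So $\psi=\lim\psi_j$ is smooth and $|\psi|\le1/10$. By causality again, $k_u[\psi]=k_u[\psi_j]$ on $[0,2L_j]$. Hence $k_u[\psi]$ is nonnegative for $u\in K'$ and takes a negative value for $u\in J_j$. Now apply (4.4). ∎

**Proof of Proposition 2.2.** Let $U_n$ be the empirical distribution function of $n$ uniform variables. Suppose that $\sqrt{U_n(t)}>\sqrt t+q$ for some $t$. Then $U_n(t_k)\ge k/n$ for some $k$ with $\sqrt{k/n}>q$, where $t_k=(\sqrt{k/n}-q)^2$. The Kullback–Leibler divergence dominates the squared Hellinger distance, so Chernoff's bound gives each of these events probability at most $e^{-nq^2}$. The other three one-sided deviations in $\rho$ are treated in the same way. With $G=G_{\lambda,f}$, letting $q\uparrow q_n$ gives

$$\mathrm P\big(\rho(G_{\rm emp},G)\ge q_n\big)\le4ne^{-nq_n^2}=4/n.$$

Outside this event, $\lambda\in C_n\subset[\lambda-d_n,\lambda+d_n]$, where

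$$d_n=\sup\{|\lambda'-\lambda|:\ \lambda'\ge\lambda_0,\ \rho(G_{\lambda',f'},G)\le2q_n\text{ for some }f'\}.\tag{4.8}$$

Take any pairs $(\lambda_n,f_n)$ satisfying the constraints in (4.8), and a subsequence along which $e^{-\lambda_n}\to p\in[0,e^{-\lambda_0}]$. Their compound Poisson laws converge weakly to $Q_p$, which is therefore infinitely divisible. Under Condition I, (4.3) forces $p=e^{-\lambda}$. Thus $d_n\to0$. ∎

We now prepare for Theorem 2.3. By scaling, assume $R=1$. Put

$$\nu(x)=\lambda e^xf(x),\qquad A=\mathcal L\nu,\qquad D=\operatorname{Exp}(-\nu)-\delta_0,\qquad B_\varepsilon=\operatorname{Ln}(\delta_0+\varepsilon D).$$

The functions $\nu$, $D$ and $B_\varepsilon$ are locally bounded, and

$$\mu_\varepsilon:=\operatorname{Exp}(\nu+B_\varepsilon)=(\operatorname{Exp}\nu)*(\delta_0+\varepsilon D)=\delta_0+(1-\varepsilon)c\,e^xg.\tag{4.9}$$

So $e^{-x}(\nu+B_\varepsilon)$ is the result of decompounding $g$ with the wrong constant $(1-\varepsilon)c$. The rate is determined by whether this function turns negative within the range of the data, which extends to about $\log n$.

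We use the norms $\|\zeta\|_\sigma=\int e^{-\sigma x}|\zeta|(dx)$, which are submultiplicative under convolution. Set $\beta=\lambda b\cos^{\alpha+1}(\pi/(\alpha+1))$.

**Lemma 4.2.** *Let $s_\sigma=\sigma(1+i\tan(\pi/(\alpha+1)))$. As $\sigma\downarrow0$,*

$$-\operatorname{Re}A(s_\sigma)\sim\beta\sigma^{-\alpha},\qquad\sup_{0\le y\le1}\|\operatorname{Exp}(-y\nu)\|_\sigma\le\exp\{(\beta+o(1))\sigma^{-\alpha}\}.$$

**Proof.** On the line $\operatorname{Re}s=\sigma$,

$$|A(s)-\lambda bs^{-\alpha}|\le\big\|\nu-\lambda bx^{\alpha-1}/\Gamma(\alpha)\big\|_\sigma=o(\sigma^{-\alpha}).$$

If $\arg s=\varphi$, then $-\operatorname{Re}s^{-\alpha}=-\sigma^{-\alpha}\cos^\alpha\varphi\cos\alpha\varphi$. The function $-\cos^\alpha\varphi\cos\alpha\varphi$ vanishes at $\pm\pi/2$. Its interior critical points are $\varphi=j\pi/(\alpha+1)$, with values $(-1)^{j+1}\cos^{\alpha+1}\varphi$. Since $\alpha>1$, the maximum occurs at $j=\pm1$. This proves the first assertion and shows that $\sup_t(-\operatorname{Re}A(\sigma+it))\sim\beta\sigma^{-\alpha}$.

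Fix $\eta\in(0,1)$ and put $\sigma'=(1-\eta)\sigma$. We have $|e^{-yA}-1|\le|A|\max(1,e^{-\operatorname{Re}A})$. The Cauchy–Schwarz inequality and Plancherel's theorem on $\operatorname{Re}s=\sigma'$ give

$$\|\operatorname{Exp}(-y\nu)-\delta_0\|_\sigma\le(2\eta\sigma)^{-1/2}\,\|e^{-\sigma'x}\nu\|_{L^2}\,\exp\{(\beta+o(1))\sigma'^{-\alpha}\}.$$

The first two factors grow polynomially in $1/\sigma$. As $\eta$ is arbitrary, the second assertion follows. ∎

**Lemma 4.3.** *Fix $0<\theta<1/2$ and let $L\to\infty$.*

*(a) If $|\varepsilon|=\exp\{-(1+\theta)\kappa_*L^{\alpha/(\alpha+1)}\}$, then $|B_\varepsilon|\le o(1)\,\nu$ uniformly on $(0,L]$.*

*(b) If $|\varepsilon|=\exp\{-(1-\theta)\kappa_*L^{\alpha/(\alpha+1)}\}$, then for large $L$ there is a smooth function $\tau\ge0$ on $I=[(1-\theta)L,(1+\theta)L]$ such that $\tau+|\tau'|\le1$ and*

$$\int_I\tau\,(\nu+B_\varepsilon)\le-|\varepsilon|.$$

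**Proof.** Put $\sigma=(\alpha\beta/L)^{1/(\alpha+1)}$ and $m=\beta\sigma^{-\alpha}$. Then

$$\sigma L=\alpha m,\qquad\kappa_*L^{\alpha/(\alpha+1)}=(\alpha+1)m.$$

Since $(1-\theta)(\alpha+1)>1$, Lemma 4.2 gives $|\varepsilon|\|D\|_{z\sigma}\to0$ in both cases, for every fixed $z$ close enough to one. For such $z$,

$$\|B_\varepsilon\|_{z\sigma}\le|\varepsilon|\exp\{(z^{-\alpha}+o(1))m\}.\tag{4.10}$$

(a) Since $D=-\nu*\int_0^1\operatorname{Exp}(-y\nu)\,dy$, we have $B_\varepsilon=\nu*\zeta$ with

$$\zeta=-\varepsilon\Big(\int_0^1\operatorname{Exp}(-y\nu)\,dy\Big)*\sum_{j\ge0}\frac{(-\varepsilon D)^{*j}}{j+1}.$$

Lemma 4.2 gives

$$|\zeta|([0,L])\le e^{\sigma L}\|\zeta\|_\sigma\le|\varepsilon|e^{(\alpha+1+o(1))m}\to0.$$

By part 2 of Condition F, $|B_\varepsilon(x)|\le C\nu(x)|\zeta|([0,L])$ for $0<x\le L$.

(b) Apply (4.10) with $z=1+\eta$ to the left of $I$ and with $z=1-\eta$ to its right. This gives

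$$\int_{[0,\infty)\setminus I}e^{-\sigma x}|B_\varepsilon|\le|\varepsilon|\Big(e^{[(1+\eta)^{-\alpha}+\alpha\eta(1-\theta)+o(1)]m}+e^{[(1-\eta)^{-\alpha}-\alpha\eta(1+\theta)+o(1)]m}\Big).$$

Apart from the $o(1)$ terms, both square brackets equal $1-\alpha\theta\eta+O(\eta^2)$. Fixing a small $\eta$, we find $\eta'>0$ such that the integral is at most $|\varepsilon|e^{(1-\eta')m}$ for large $L$.

On $\operatorname{Re}s=\sigma$ we have $\mathcal LB_\varepsilon(s)=\log(1+\varepsilon(e^{-A(s)}-1))$, where the argument of the logarithm tends uniformly to one. Therefore

$$|\mathcal LB_\varepsilon(s_\sigma)|=|\varepsilon|e^{(1+o(1))m},\qquad|\mathcal LB_\varepsilon(\sigma)|\le2|\varepsilon|.$$

The transform is thus far larger off the real axis than on it. As in oscillation theorems of Landau type, this forces negative values. Choose a complex number $\xi$ of modulus one with $\xi\,\mathcal LB_\varepsilon(s_\sigma)=-|\mathcal LB_\varepsilon(s_\sigma)|$, and set

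$$\tau(x)=e^{-\sigma x}+\operatorname{Re}(\xi e^{-s_\sigma x}).$$

Then $0\le\tau\le2e^{-\sigma x}$, and $\tau+|\tau'|\le1$ on $I$ for large $L$. The preceding estimates give

$$\int_I\tau B_\varepsilon=-|\varepsilon|e^{(1+o(1))m}=-e^{(-\alpha(1-\theta)+\theta+o(1))m}.$$

Since $\nu$ grows polynomially, $\int_I\tau\nu\le e^{(-\alpha(1-\theta)+o(1))m}$. This is negligible in comparison, which proves (b). ∎

**Proof of Theorem 2.3(i).** Suppose that $d_n>r_n(\kappa)$ along a subsequence, with $d_n$ as in (4.8). Choose corresponding pairs $(\lambda_n,f_n)$ with $|\lambda_n-\lambda|>r_n(\kappa)$. We know that $\lambda_n\to\lambda$. Write $g_n=g_{\lambda_n,f_n}$, $G_n=G_{\lambda_n,f_n}$ and $c_n=e^{\lambda_n}-1$.

We have $G_n(0)\le4q_n^2$ and $\lambda_nf_n\le c_ng_n$, so the negative jumps have total intensity $O(q_n^2)$. Deleting them changes $\lambda_n$ by $O(q_n^2)$ and $g_n$ by $O(q_n^2)$ in $L^1$. We may therefore assume that $f_n$ is supported in $[0,\infty)$, that $|\lambda_n-\lambda|\ge r_n(\kappa)/2$, and that

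$$|G_n-G|\le C_1\big(q_n\sqrt{1-G}+q_n^2\big).\tag{4.11}$$

Put $\varepsilon=1-c_n/c$. Then $\varepsilon\to0$, and $|\varepsilon|$ is at least a constant multiple of $r_n(\kappa)$. Define $L\to\infty$ from $\varepsilon$ as in Lemma 4.3(b). Since $\kappa<\kappa_*$, we can fix $\theta$ so small that eventually

$$(1+\theta)L\le T:=(1-\theta)\log n.$$

For a signed measure $\zeta$ on $[0,\infty)$, write $|\zeta|_T=|\zeta|([0,T])$ and $[\zeta]_T=\sup_{x\le T}|\zeta([0,x])|$. Then

$$[\zeta*\zeta']_T\le|\zeta|_T[\zeta']_T,\qquad[x\zeta]_T\le2T[\zeta]_T.$$

Let $\nu_n=\lambda_ne^xf_n$. By (4.9),

$$\operatorname{Exp}\nu_n=\mu_\varepsilon+\Delta,\qquad\Delta=c_ne^x(g_n-g).$$

For every $t<1$ we have $1-G(x)=O(e^{-tx})$. Integration by parts and (4.11) yield

$$[\Delta]_T\le c_n(1+T)\sup_{0\le x\le T}e^x|G_n(x)-G(x)|\le n^{-\theta/2+o(1)}.$$

For each fixed $\sigma>0$, we eventually have $|\varepsilon|\|D\|_\sigma\le1/2$. Hence $\mu_\varepsilon$ and $\mu_\varepsilon^{-1}=\operatorname{Exp}(-\nu)*(\delta_0+\varepsilon D)^{-1}$ are eventually bounded in $\|\cdot\|_\sigma$. Since $|\zeta|_T\le e^{\sigma T}\|\zeta\|_\sigma$ and $\sigma$ is arbitrary,

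$$|\mu_\varepsilon|_T+|\mu_\varepsilon^{-1}|_T\le n^{o(1)}.$$

From $0\le\nu_n\le\operatorname{Exp}\nu_n$ we also get $|x\nu_n|_T\le T(|\mu_\varepsilon|_T+[\Delta]_T)\le n^{o(1)}$.

Apply (4.1) to $\nu_n$ and to $\nu+B_\varepsilon$, and subtract. The result is

$$x(\nu_n-\nu-B_\varepsilon)=\mu_\varepsilon^{-1}*\big(x\Delta-\Delta*(x\nu_n)\big).$$

It follows that $[x(\nu_n-\nu-B_\varepsilon)]_T\le n^{-\theta/2+o(1)}$.

Now take $\tau$ and $I\subset[0,T]$ from Lemma 4.3(b). The supremum and the variation of $\tau(x)/x$ on $I$ are bounded. Using $\nu_n\ge0$ and integrating by parts, we obtain

$$|\varepsilon|\le\int_I\tau\,(\nu_n-\nu-B_\varepsilon)\le n^{-\theta/2+o(1)}.$$

This is a contradiction, since $r_n(\kappa)=n^{-o(1)}$. ∎

**Proof of Theorem 2.3(ii).** Fix $\theta\in(0,1/2)$ with $(1+\theta)^2\kappa_*<\kappa$. Put

$$L=(1+\theta)\log n,\qquad\varepsilon=-\exp\{-(1+\theta)\kappa_*L^{\alpha/(\alpha+1)}\}.$$

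Then $|\varepsilon|/r_n(\kappa)\to\infty$. Define $\lambda_n$ and $f_n$ by

$$\lambda_nf_n=e^{-x}\big(\nu+B_\varepsilon1_{(0,L]}\big),\qquad\int f_n=1.$$

By Lemma 4.3(a), $\lambda_nf_n=(1+o(1))\lambda f$ uniformly, with $\lambda_nf_n=\lambda f$ beyond $L$. So for large $n$, $f_n$ is a density satisfying Condition F with the same $\alpha$ and $R$. Also $\lambda_n\to\lambda$ and $f_n=(1+o(1))f$ uniformly.

Use $c_n,g_n$ as before. By causality and (4.9), $c_ng_n=(1-\varepsilon)cg$ on $[0,L]$. Both $c_ng_n$ and $cg$ are dominated by $e^{-x}\operatorname{Exp}(2\nu)$. For a small fixed $\sigma>0$, the mass of this measure beyond $L$ is at most

$$e^{-(1-\sigma)L+2A(\sigma)}=o(1/n).$$

Thus $\|c_ng_n-(1-\varepsilon)cg\|=o(1/n)$. Comparing total masses gives $c_n=(1-\varepsilon)c+o(1/n)$. Consequently,

$$\|g_n-g\|=o(1/n),\qquad\lambda_n-\lambda\sim(1-e^{-\lambda})|\varepsilon|.$$

Finally, $B_\varepsilon(x)=\varepsilon D(x)+O(\varepsilon^2)$ for fixed $x$. Hence $f_n(x)-f(x)=\varepsilon S(x)/\lambda+o(\varepsilon)$. ∎

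**Proof of Corollary 2.1.** We may assume $s\le1$. The argument of the logarithm in $f_{nh}(x;\hat\lambda_n)$ equals $e^{\lambda\phi_f}(1+z)$, where

$$z(t)=e^{-\lambda\phi_f(t)}\big((e^{\hat\lambda_n}-1)\phi_{\rm emp}(t)\phi_w(ht)-c\phi_g(t)\big).$$

We have $|\phi_g|\le|\phi_f|$, $|\phi_w(ht)-1|=O(|ht|^s)$ and $\mathrm E|\phi_{\rm emp}(t)-\phi_g(t)|\le n^{-1/2}$. Proposition 2.2 therefore gives

$$\int_{-1/h}^{1/h}|z(t)|\,dt=O_{\mathrm P}\big(d_n+h^s+h^{-1}n^{-1/2}\big)=o_{\mathrm P}(1).$$

Since $\mathrm E|Z_1|<\infty$, the Lipschitz constant of $z$ is $O_{\mathrm P}(1)$. Hence $\sup_{|t|\le1/h}|z(t)|\le1/2$ with probability tending to one. On this event the distinguished logarithm is $\lambda\phi_f+\log(1+z)$, with the principal branch in the second term. Fourier inversion gives

$$\sup_x\big|\hat\lambda_nf_{nh}(x;\hat\lambda_n)-\lambda f(x)\big|\le\frac1\pi\int_{-1/h}^{1/h}|z|+\frac\lambda{2\pi}\int_{|t|>1/h}|\phi_f|.$$

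As $f$ is bounded and $\hat\lambda_n\ge\lambda_0$, the error of the estimator is $O_{\mathrm P}(d_n+h^s+h^{-1}n^{-1/2})$. The last two terms are negative powers of $n$. Proposition 2.2 and Theorem 2.3(i) complete the proof. ∎
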